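# Acceleration of relaxation methods by redundant constraints for totally unimodular saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that a saddle point problem with totally unimodular constraints can be accelerated by deliberately allowing it to be singular. Let the leading block be symmetric positive definite, of order $m$ and condition number $\kappa$. We first replace the constraints by an equivalent redundant set with coefficients $0,\pm1$ and $O(m\log^3m)$ nonzeros. For this set, one-parameter relaxation with a scaled diagonal preconditioner has semi-convergence factor at most $1-c/(\sqrt\kappa\log m)$. Next, with real coefficients and $O_\delta(m^{1+\delta})$ nonzeros, $0<\delta\le1$, we obtain a factor of at most $1-c\delta^2/\sqrt\kappa$, which depends neither on the size nor on the constraints. Diagonally weighted versions are also given. The main tool is a bound $O(\log m)$, sharp in order, for the norm of the entrywise absolute value of a weighted totally unimodular projector. Lastly, examples show that sparsity of the constraints cannot take the place of total unimodularity.

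## 1. Introduction

We are concerned with the consistent saddle point problem

$$\begin{pmatrix}A&B\\-B^T&0\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}b\\-q\end{pmatrix},\tag{1}$$

where $A\in\mathbb R^{m\times m}$ is symmetric positive definite, $m\ge2$, and $B\ne0$ is *totally unimodular*, that is, all its minors are $0$ or $\pm1$. Such constraints include conservation laws on networks and staggered grids, Kirchhoff's voltage law, and prescribed sums over intervals.

For $B$ of full column rank, Bai et al. [2] found the optimal parameters of the GSOR, or parameterized Uzawa, method. Zheng et al. [19] treated rank-deficient $B$. Yun [18] showed that one-parameter relaxation (OPR) methods do equally well once the preconditioner $Q$ is scaled. In each case the optimal factor is

$$\frac{\sqrt{\mu_{\max}}-\sqrt{\mu_{\min}}}{\sqrt{\mu_{\max}}+\sqrt{\mu_{\min}}},\tag{2}$$

where $\mu_{\min}$ and $\mu_{\max}$ are the extreme nonzero eigenvalues of $Q^{-1}B^TA^{-1}B$. This can be close to 1. For the incidence matrix of a path, with $A=I$ and $Q=\operatorname{diag}(B^TB)$, it is $1-O(1/m)$.

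The singular test problem in [18, Example 4.2] is produced by appending to $B$ two sums of its columns. This leaves the solution $x$ unchanged, but it changes (2). It is therefore natural to ask how far redundant constraints alone can reduce (2). If $\tilde B=BR$ has the same range as $B$, we may solve (1) with $(\tilde B,R^Tq)$ in place of $(B,q)$ and recover $y=R\tilde y$. An orthonormal basis of the range would be well conditioned, but is dense in general. We want $\tilde B$ to be both sparse and well conditioned.

Several lines of work are related to this question. Griebel [7] interpreted multilevel methods as relaxation on redundant generating systems. Coleman and Pothen [5] studied sparse null bases. Freedman and Hastings [6] constructed cycle bases with polylogarithmic overlap, without a bound on the condition number. Kelner et al. [9] relaxed over the fundamental cycles of a low-stretch tree. Their analysis controls a trace, and long cycles are handled by a data structure. For diagonally dominant matrices, Cheng et al. [4] and Lee et al. [10] constructed approximate inverses from chains of sparse factors or triangular solves.

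Our aim is to answer the question for every totally unimodular $B$, with a single sparse matrix $\tilde B$ and a diagonal $Q$. Let $\hat A$ be any positive definite diagonal matrix, and put

$$\kappa=\frac{\lambda_{\max}(\hat A^{-1}A)}{\lambda_{\min}(\hat A^{-1}A)},\qquad\Theta=\sqrt{\operatorname{tr}\hat A\;\operatorname{tr}\hat A^{-1}},\qquad Q=\operatorname{diag}(\tilde B^T\hat A^{-1}\tilde B).\tag{3}$$

The choice $\hat A=I$ gives $\Theta=m$. We construct two matrices $\tilde B$, depending only on $B$, $\hat A$ and, in the second case, $\delta\in(0,1]$.

| | Entries | Nonzeros | $\mu_{\max}/\mu_{\min}$ |
|---|---|---|---|
| Theorem 4.2 | $0,\pm1$ | $O(\Theta\log^3m)$ | $O(\kappa\log^2m)$ |
| Theorem 4.4 | real | $O_\delta(\Theta m^\delta)$ | $O(\kappa\delta^{-4})$ |

The given $B$ may be dense, and $B^T\hat A^{-1}B$ need not be diagonally dominant or an M-matrix.

Both results rest on a localization theorem. For the orthogonal projector $\Pi$ onto the weighted cut space of a graph, Schild et al. [13] proved that the entrywise absolute value $|\Pi|$ has norm $O(\log^2m)$. The improvement to $O(\log m)$ for graphs is, to our knowledge, due to Gurel-Gurevich et al. [8]. We prove the bound $O(\log m)$ for all weighted totally unimodular matrices.

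Section 2 collects known results. Section 3 proves the localization theorem, and Section 4 constructs the redundant constraints. Section 5 gives applications and lower bounds, and Section 6 states what remains open.

## 2. Preliminaries for semi-convergence analysis

We write $\mathcal R(X)$ for the range of $X$, $\operatorname{nnz}(X)$ for its number of nonzeros, and $\|X\|$ and $\|X\|_F$ for its spectral and Frobenius norms. The order $\le$ is entrywise and $\preceq$ is the semidefinite order. The orthogonal projector onto $V$ is $\Pi_V$. The constant $c>0$ and the constants in $O(\cdot)$ are absolute.

The OPR-B method of [18] with scaled preconditioner $sQ$ is

$$x_{k+1}=(1-\omega)x_k+\omega A^{-1}(b-By_k),\qquad y_{k+1}=y_k+(sQ)^{-1}(B^Tx_{k+1}-q).$$

We recall its rate with a short proof, since our matrices may have more columns than rows.

**Lemma 2.1** ([18])**.** *Let $B\ne0$ be any real matrix and let $Q$ be symmetric positive definite. With $s=\sqrt{\mu_{\min}\mu_{\max}}$ and $\omega=4s/(\sqrt{\mu_{\min}}+\sqrt{\mu_{\max}})^2$, the OPR-B method is semi-convergent with factor* (2).

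*Proof.* A singular value decomposition of $A^{-1/2}BQ^{-1/2}$ splits the iteration matrix into scalar blocks $1$ and $1-\omega$, and one $2\times2$ block for each nonzero eigenvalue $\mu$. Such a block has characteristic polynomial $\lambda^2+(\omega\mu/s+\omega-2)\lambda+1-\omega$. The discriminant is nonpositive for $\mu\in[\mu_{\min},\mu_{\max}]$. Hence $|\lambda|=\sqrt{1-\omega}$, which equals (2). □

A nonzero vector of a subspace is *elementary* if its support is minimal. We use the following standard facts [11, 12, 17].

- Every vector $v$ of a subspace is a *conformal* sum of elementary vectors: $v=\sum v_i$ and $|v|=\sum|v_i|$.
- If $B$ is totally unimodular, each elementary vector of $\mathcal R(B)$ is a multiple of a $\{0,\pm1\}$-vector.
- The rows of a totally unimodular matrix form a *regular* matroid. Regularity is preserved by deletion, contraction and addition of parallel elements. A regular matroid of rank two has at most three pairwise nonparallel nonzero elements.
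- A real representation of a regular matroid is unique up to a linear isomorphism and nonzero scaling of the vectors (Brylawski and Lucas).

Call $V\subset\mathbb R^m$ *scaled regular* if it is the range of a matrix whose rows form a regular matroid. If that matroid is graphic or cographic, the last fact shows that $V$ is a diagonal scaling of the cut space or cycle space of a graph. We need Seymour's decomposition theorem in the following geometric form.

**Theorem 2.2** ([14], [11, Chapter 13])**.** *Suppose that a finite family of real vectors forms a regular matroid which is not graphic, cographic or the rank five matroid $R_{10}$. Then it has a partition $X\cup Y$ such that $S=\operatorname{span}X\cap\operatorname{span}Y$ has dimension $0$, $1$ or $2$. Moreover, $S$ contains a set $T$ of respectively $0$, $1$ or $3$ pairwise nonparallel nonzero vectors such that $X\cup T$ and $Y\cup T$ are regular and $|X|,|Y|>|T|$.*

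The usual statement is that the matroid is a 1-, 2- or 3-sum of two smaller regular matroids. Gluing real representations of the summands along $T$, and deleting $T$, represents the sum [11, Section 11.4]. Uniqueness of the representation then gives the form above.

The *cost* of a finite sum $M=\sum v_iv_i^T$ is $\sum\|v_i\|^2\operatorname{nnz}(v_i)$. The next lemma is the sampling argument of Spielman and Srivastava [15].

**Lemma 2.3.** *Let $V\ne\{0\}$ be a subspace of $\mathbb R^m$. Suppose that $M=\sum v_iv_i^T$ has cost $w$ and $\Pi_V\preceq M\preceq\beta\Pi_V$. Then there is a list of vectors $\hat v=v_i/\|v_i\|$, with repetitions allowed, which has $O(w\log m)$ nonzeros in total and for which $\sum\hat v\hat v^T$ has range $V$ and condition number at most $3\beta$ on $V$.*

*Proof.* Put $\tau=\operatorname{tr}M$. Draw $N=\lceil10\tau\ln(8m)\rceil$ independent indices with probabilities $\|v_i\|^2/\tau$. On $V$, each matrix $M^{-1/2}\hat v\hat v^TM^{-1/2}$ has norm at most 1 and mean $I/\tau$. By the matrix Chernoff inequality [16, Theorem 1.1], the eigenvalues of their sum lie in $[N/(2\tau),3N/(2\tau)]$, except with probability at most $2me^{-N/(10\tau)}\le1/4$. The expected number of nonzeros is $Nw/\tau$, and twice this number is exceeded with probability at most $1/2$. □

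## 3. Localization of totally unimodular projectors

For a probability vector $p$, let $H(p)=-\sum p_i\ln p_i$. For a unit vector $u\ge0$, let $h(u)=H((u_i^2)_i)$.

We begin with graphs. The logarithmic bound for this case and its heat kernel proof are not claimed as new (see [8]). We give the argument because the form involving $h(u)$ is needed later.

**Lemma 3.1.** *If $V$ is a diagonal scaling of the cut space or cycle space of a graph, then every unit vector $u\ge0$ satisfies*
$$u^T|\Pi_V|u\le2h(u)+2\ln2+1.$$

*Proof.* The orthogonal complement of a scaled cycle space is a scaled cut space. So it suffices to prove the bound $2h(u)+2\ln2$ for $V=\mathcal R(W^{1/2}\nabla)$, where $\nabla$ is an edge-vertex incidence matrix and $W=\operatorname{diag}(w_e)$ is positive definite. We may assume that there are no isolated vertices and, by continuity, that $u>0$.

Choose an edge $e$ with probability $u_e^2$ and then one of its two ends uniformly. Let $\pi$ be the law of this vertex, so that $H(\pi)\le h(u)+\ln2$. Put
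$$D=\operatorname{diag}(\pi),\qquad L=\nabla^TW\nabla,\qquad G_t=e^{-tD^{-1}L}D^{-1}.$$
The matrix $G_t$ is symmetric and nonnegative, with $G_t\pi=\mathbf 1$ and $G_{2t}=G_tDG_t$. Thus
$$\Pi_V=2\int_0^\infty W^{1/2}\nabla G_tDG_t\nabla^TW^{1/2}\,dt.$$
Writing $g=g_{t,v}$ for column $v$ of $G_t$, we obtain
$$u^T|\Pi_V|u\le2\sum_v\pi_v\int_0^\infty\Big(\sum_{e=ij}u_e\sqrt{w_e}\,|g_i-g_j|\Big)^2dt.$$

For $t>0$ the vector $g$ is positive on the component of $v$ and zero elsewhere, so only that component contributes. For $a,a'>0$ we have $(a-a')^2\le\frac{a+a'}2(a-a')(\ln a-\ln a')$. Also $\sum_{e=ij}u_e^2(g_i+g_j)/2=\pi^Tg=1$. By the Cauchy–Schwarz inequality, the integrand is at most
$$\sum_{e=ij}w_e(g_i-g_j)(\ln g_i-\ln g_j)=-\frac d{dt}\sum_i\pi_ig_i\ln g_i.$$
The sum being differentiated equals $\ln(1/\pi_v)$ at $t=0$ and is always nonnegative. Hence $u^T|\Pi_V|u\le2H(\pi)$. □

The following lemma reduces the general case to one central piece and subspaces on at most half of the coordinates. A star-shaped use of Seymour's theorem appears in Aprile and Fiorini [1]. Here the reduction must also preserve the Euclidean norm exactly.

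**Lemma 3.2.** *Let $V\subset\mathbb R^m$ be scaled regular, $m\ge2$. There is a partition of the coordinates into parts $P$ with $|P|\le m/2$, and an orthogonal decomposition*
$$V=V_1\oplus\bigoplus_PN_P,\qquad N_P\subset\mathbb R^P,\qquad V_1=\{(F_Py)_P:y\in\mathbb R^r\},\tag{4}$$
*with the following properties.*

(i) *The maps $F_P$ are linear, and $\|F_Py\|^2=\sum_{t\in T_P}\gamma_t^2(t^Ty)^2$ with $\gamma_t\ge0$. Each $T_P$ is empty, or one nonzero vector, or three pairwise nonparallel vectors in a plane.*

(ii) *The distinct directions occurring in the sets $T_P$ form a graphic matroid, a cographic matroid or $R_{10}$.*

*Proof.* Let $a_g^T$ be the rows of a matrix defining $V$. Start with singletons $P=\{g\}$, $F_Py=a_g^Ty$, $N_P=\{0\}$ and $T_P=\{a_g\}\setminus\{0\}$. Then (4) and (i) hold, and the directions form a regular matroid. We show that, if (ii) fails, these properties can be kept while the number of directions decreases.

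Apply Theorem 2.2 to the set of directions. Each nonempty $T_P$ lies in $\operatorname{span}X$ or in $\operatorname{span}Y$, because two of any three vectors belong to the same side. Assign $P$ to such a side, and leave the parts with empty $T_P$ alone. By symmetry, we may assume that the union $P^*$ of the parts assigned to $X$ has at most $m/2$ coordinates.

Any vector of $X\cup Y$ lying in $S$ is parallel to a member of $T$, since $X\cup T$ and $Y\cup T$ are regular. Therefore the parts assigned to $X$ use only directions of $X\cup T$, and the other parts use only directions of $Y\cup T$.

Let $Fy=(F_Py)_{P\subset P^*}$ and $N^*=F(S^\perp)$. For $y\perp S$ there is a linear functional which agrees with $y$ on $\operatorname{span}X$ and vanishes on $\operatorname{span}Y$. Thus $N^*$, extended by zero, lies in $V_1$. Merge the parts in $P^*$ and set
$$F_{P^*}=(I-\Pi_{N^*})F,\qquad N_{P^*}=N^*\oplus\bigoplus_{P\subset P^*}N_P,\qquad T_{P^*}=T.$$
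Then (4) is preserved. The new directions belong to $Y\cup T$, so they are regular and fewer in number.

It remains to verify (i) for $P^*$. The form $\|F_{P^*}y\|^2$ vanishes on $S^\perp$, which settles the case $\dim S\le1$. Let $\dim S=2$. Let $G$ be the matrix with rows $\gamma_tt^T$, for $t\in T_P$ and the old parts $P\subset P^*$, so that $\|Gy\|=\|Fy\|$. Choose $y_1,\dots,y_k\in S^\perp$ whose images form a basis of $G(S^\perp)$. Then
$$\|F_{P^*}y\|^2=\frac{\det\operatorname{Gram}(Gy_1,\dots,Gy_k,Gy)}{\det\operatorname{Gram}(Gy_1,\dots,Gy_k)}.$$

By the Cauchy–Binet formula, the numerator is a sum of squares of minors. The minor on the rows belonging to $t_0,\dots,t_k$ is a linear form $f^Ty$ with $f=\sum\alpha_it_i$, where $\alpha_i$ is $\gamma_{t_i}$ times a cofactor. It vanishes on $S^\perp$, so $f\in S$.

Suppose $f\ne0$, say $\alpha_0\ne0$. Then $t_1,\dots,t_k$ are independent modulo $S$. Contracting them in $X\cup T$ keeps the three directions of $T$ distinct and makes $t_0$ parallel to $f$. By regularity, $f$ is parallel to a member of $T$. This proves (i). □

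We can now prove the localization theorem. The chain rule for entropy is what prevents the recursion from losing a second logarithm.

**Theorem 3.3.** *If $V\subset\mathbb R^m$ is scaled regular and $m\ge2$, then*
$$\big\||\Pi_V|\big\|\le22\log_2m.$$

*Proof.* We show by induction on $m\ge1$ that every unit vector $u\ge0$ satisfies
$$u^T|\Pi_V|u\le6h(u)+16\log_2m+1.\tag{5}$$
Since $h(u)\le\ln m$, this implies the theorem. The case $m=1$ is clear. For $m\ge2$, apply Lemma 3.2 and put $p_P=\|u_P\|^2$.

Let $V'$ be the range of the matrix whose rows are all the nonzero vectors $\gamma_tt^T$. By (i), $\Pi_{V_1}=J\Pi_{V'}J^T$, where $J$ is block diagonal with one partial isometry for each part. Put $u'_t=\sqrt{p_P}$ for $t\in T_P$. Then
$$|J|^Tu\le u',\qquad\|u'\|^2\le3,\qquad-\sum_tu_t'^2\ln u_t'^2\le3H(p).$$

Adding parallel elements and deleting elements preserve graphic and cographic matroids. In these two cases, Lemma 3.1 applied to $u'/\|u'\|$ gives
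$$u^T|\Pi_{V_1}|u\le u'^T|\Pi_{V'}|u'\le6H(p)+3(2\ln3+2\ln2+1)\le6H(p)+14.$$
In the case of $R_{10}$ the same bound holds, because $\||\Pi_{V'}|\|\le\|\Pi_{V'}\|_F\le\sqrt5$.

Let $V_P$ be the space of all vectors of $V$ supported in $P$. It is scaled regular in $\mathbb R^P$, since it corresponds to contracting the other rows. By (4), the orthogonal complement of $N_P$ in $V_P$ lies in $V_1$. It therefore lies in $\mathcal R(F_P)$ and has dimension at most two. For $p_P>0$, induction and $|P|\le m/2$ give
$$u_P^T|\Pi_{N_P}|u_P\le p_P\big(6h(u_P/\|u_P\|)+16\log_2m-15+\sqrt2\big).$$
Add these estimates and use $h(u)=H(p)+\sum_Pp_Ph(u_P/\|u_P\|)$. This yields (5). □

## 4. Semi-convergence acceleration by redundant constraints

Throughout this section,
$$V=\mathcal R(\hat A^{-1/2}B),\qquad\Pi=\Pi_V,\qquad\Lambda=22\log_2m.$$
Let $Z$ have as its columns all vectors $z=\hat A^{-1/2}f$, where $f$ is an elementary $\{0,\pm1\}$-vector of $\mathcal R(B)$. Decomposing the columns of $\Pi$ conformally and applying Theorem 3.3, we get a matrix $C_0$ with
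$$\Pi=ZC_0,\qquad|Z||C_0|=|\Pi|,\qquad\big\||\Pi|\big\|\le\Lambda.\tag{6}$$

Define
$$u_0=\frac{\hat A^{1/2}\mathbf 1}{\sqrt{\operatorname{tr}\hat A}}+\frac{\hat A^{-1/2}\mathbf 1}{\sqrt{\operatorname{tr}\hat A^{-1}}},$$
so that $\|u_0\|\le2$. The inner products of the two numerators with $|z|$ are $\operatorname{nnz}(z)$ and $\|z\|^2$. Hence every column of $Z$ satisfies
$$\|z\|^2\operatorname{nnz}(z)\le\Theta\,(u_0^T|z|)^2.\tag{7}$$

The next lemma turns an entrywise bound such as (6) into a sum of small cost.

**Lemma 4.1.** *Let $Y=ZC$ with $\||Z||C|\|\le K$, $K>0$. There are $\lambda_z\ge0$ such that $M=\sum\lambda_zzz^T$ has cost at most $16K^2\Theta$ and*
$$YY^T\preceq M\preceq2K^2\Pi.$$

*Proof.* Put $\bar Y=|Z||C|$ and $u=\sum_{k\ge0}(\bar Y\bar Y^T/(2K^2))^ku_0$. Then $u\ge u_0>0$, $\|u\|\le4$ and $\bar Y\bar Y^Tu\le2K^2u$. Set
$$u(z)=u^T|z|,\qquad a_i=\sum_z|C_{zi}|u(z),\qquad\lambda_z=\frac1{u(z)}\sum_ia_i|C_{zi}|.\tag{8}$$
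Thus $a=\bar Y^Tu$. For column $y_i$ of $Y$, the Cauchy–Schwarz inequality gives
$$(x^Ty_i)^2\le a_i\sum_z\frac{|C_{zi}|}{u(z)}(x^Tz)^2.$$
Summing over $i$ yields $YY^T\preceq M$.

The symmetric nonnegative matrix $\bar M=\sum\lambda_z|z||z|^T$ satisfies $\bar Mu=\bar Ya\le2K^2u$. So $\|M\|\le\|\bar M\|\le2K^2$, and $\mathcal R(M)\subset V$. By (7), the cost is at most $\Theta\sum\lambda_zu(z)^2=\Theta\|a\|^2\le16K^2\Theta$. □

This gives our first acceleration result, in which the new constraints are signed sums of the old ones.

**Theorem 4.2.** *Let $B\ne0$ be totally unimodular with $m\ge2$ rows, and let $\hat A$ be positive definite and diagonal. There is a matrix $\tilde B=BR$ such that $\tilde B$ and $R$ have entries in $\{0,\pm1\}$,*
$$\mathcal R(\tilde B)=\mathcal R(B),\qquad\operatorname{nnz}(\tilde B)=O(\Theta\log^3m),$$
*and the following holds for every symmetric positive definite $A$. With the notation* (3), *the nonzero eigenvalues of $Q^{-1}\tilde B^TA^{-1}\tilde B$ satisfy*
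$$\mu_{\max}/\mu_{\min}\le6\Lambda^2\kappa.$$
*Consequently, the OPR-B method for $\tilde B$, with the parameters of Lemma* 2.1, *has semi-convergence factor at most $1-c/(\sqrt\kappa\log m)$.*

*Proof.* Lemma 4.1 and (6) give a sum $M$ of cost $O(\Theta\log^2m)$ with $\Pi\preceq M\preceq2\Lambda^2\Pi$. Apply Lemma 2.3, and let the columns of $\tilde B$ be $\hat A^{1/2}z$ for the selected vectors $z$. Then
$$\hat A^{-1/2}\tilde BQ^{-1}\tilde B^T\hat A^{-1/2}=\sum zz^T/\|z\|^2.$$
This matrix has range $V$ and the same nonzero eigenvalues as $Q^{-1}\tilde B^T\hat A^{-1}\tilde B$. Their ratio is at most $6\Lambda^2$. By the minimax principle, replacing $\hat A$ by $A$ multiplies it by at most $\kappa$. Lemma 2.1 gives the factor.

To obtain $R$, let $B_0$ consist of $r=\operatorname{rank}B$ independent columns of $B$. An elementary $\{0,\pm1\}$-vector $f=B_0y$ vanishes on $r-1$ independent rows. Together with one row where $f$ is nonzero, these form a nonsingular submatrix of $B_0$. Up to sign, $y$ is a column of its inverse, so its entries are $0,\pm1$. □

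This construction takes randomized polynomial time in exact arithmetic. It needs only $\Pi$, conformal decompositions with at most $m$ terms per column, and sampling. Seymour's decomposition enters only the analysis.

To remove the dependence of the factor on $m$, we use averages of many elementary vectors.

**Lemma 4.3.** *In Lemma* 4.1, *suppose that $C_{zi}=0$ whenever $\operatorname{nnz}(z)>L$, where $1\le L\le m$. For each $\sigma\ge1$ there is a finite sum*
$$\sum vv^T=YY^T+E$$
*in which each $v\in V$ has $O(\sigma L\log m)$ nonzeros, and*
$$0\preceq E\preceq\frac{2K^2}\sigma\Pi,\qquad\operatorname{tr}E\le\frac{16K^2\Theta}{\sigma L}.$$

*Proof.* Use the notation (8). Divide the columns of $Z$ that occur into classes $\ell/2<\operatorname{nnz}(z)\le\ell$, where $\ell=1,2,4,\dots$ and $\ell<2L$. Let $a_{i\ell}\le a_i$ be the contribution of class $\ell$ to $a_i$.

If $a_{i\ell}>0$, draw $n_\ell=\lceil2\sigma L/\ell\rceil$ independent members of the class, with probabilities $|C_{zi}|u(z)/a_{i\ell}$. Average the corresponding vectors $\operatorname{sign}(C_{zi})a_{i\ell}z/u(z)$. Let $v_i$ be the sum of these independent averages over $\ell$. Then $\mathbb Ev_i=y_i$, and $\operatorname{nnz}(v_i)\le\sum_\ell\ell n_\ell=O(\sigma L\log m)$ in every outcome.

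On class $\ell$ we have $1/n_\ell\le\operatorname{nnz}(z)/(\sigma L)$. Therefore
$$E:=\sum_i\operatorname{Cov}(v_i)\preceq\sum_z\frac{\operatorname{nnz}(z)}{\sigma L}\lambda_zzz^T.$$
Both bounds on $E$ follow from Lemma 4.1. Finally, $\sum_i\mathbb Ev_iv_i^T=YY^T+E$ is a finite sum of the required form. □

The next theorem gives a semi-convergence factor that depends only on $\kappa$ and $\delta$.

**Theorem 4.4.** *Let $B$ and $\hat A$ be as in Theorem* 4.2, *and let $0<\delta\le1$. There is a real matrix $\tilde B$ with*
$$\mathcal R(\tilde B)=\mathcal R(B),\qquad\operatorname{nnz}(\tilde B)=O_\delta(\Theta m^\delta),$$
*such that, for every symmetric positive definite $A$ and with the notation* (3), *the nonzero eigenvalues of $Q^{-1}\tilde B^TA^{-1}\tilde B$ satisfy*
$$\mu_{\max}/\mu_{\min}=O(\kappa\delta^{-4}).$$
*Consequently, the OPR-B method for $\tilde B$, with the parameters of Lemma* 2.1, *has semi-convergence factor at most $1-c\delta^2/\sqrt\kappa$.*

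*Proof.* We split $\Pi$ according to the lengths of its elementary vectors. Put $d=\lceil3/\delta\rceil$ and $L_j=m^{j/d}$. Let $U_0=0$. For $1\le j\le d$, let $U_j$ be the part of $ZC_0$ coming from the columns $z$ with $\operatorname{nnz}(z)\le L_j$. Then $U_d=\Pi$ and $|U_j|\le|\Pi|$.

By (7), each $z$ occurring in $U_j-U_{j-1}$ satisfies $\|z\|\le(\Theta/L_{j-1})^{1/2}u_0^T|z|$. The triangle inequality in each column gives
$$\|U_j-U_{j-1}\|_F^2\le\frac\Theta{L_{j-1}}\big\||\Pi|u_0\big\|^2\le\frac{4\Lambda^2\Theta}{L_{j-1}}.\tag{9}$$

So far we know only that $\|U_j\|\le\Lambda$. We reduce these norms with a polynomial. Let $k$ be the smallest odd integer with $k\ge(\delta/10)\log_2m$. Then
$$k\le\Lambda,\qquad\Lambda/k\le220/\delta,\qquad9^k\le81m^{\delta/3}.$$
With $\mathcal T_k$ the Chebyshev polynomial of degree $k$, put
$$\phi(x)=\frac{\mathcal T_k(x/\Lambda)}{\mathcal T_k(1/\Lambda)}=\sum_i\phi_ix^{2i+1}.$$
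The denominator has modulus $\sin(k\arcsin(1/\Lambda))\ge k/(2\Lambda)$. On $[-1,1]$ we have $|\mathcal T_k|\le1$ and $|\mathcal T_k'|\le k^2$, and the moduli of the coefficients of $\mathcal T_k$ sum to at most $3^k$. Thus, on $[-\Lambda,\Lambda]$,
$$|\phi|\le440/\delta,\qquad|\phi'|\le2k,\qquad\sum_i|\phi_i|\Lambda^{2i+1}\le2\Lambda3^k.\tag{10}$$

Define $\Phi_j=\sum_i\phi_iU_j(U_j^TU_j)^i$ and $Y_j=\Phi_j-\Phi_{j-1}$. Since $\phi(1)=1$, we have $\sum_{j=1}^dY_j=\Pi$.

The matrix $\Phi_j$ is the upper right block of $\phi$ applied to the symmetric matrix $\left(\begin{smallmatrix}0&U_j\\U_j^T&0\end{smallmatrix}\right)$. For symmetric $X,X'$ of norm at most $\Lambda$, expansion in the two eigenbases gives $\|\phi(X)-\phi(X')\|_F\le2k\|X-X'\|_F$. Hence (9) and (10) imply
$$\|Y_j\|\le880/\delta,\qquad\|Y_j\|_F^2\le16k^2\Lambda^2\Theta/L_{j-1}.\tag{11}$$

Every term of $Y_j$ begins with $U_j$ or $U_{j-1}$. So $Y_j=ZC_j$, where $C_j$ uses only columns $z$ with $\operatorname{nnz}(z)\le L_j$ and, by (6),
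$$|Z||C_j|\le2\sum_i|\phi_i||\Pi|^{2i+1}.$$
Apply Lemma 4.3 with $L=L_j$, $K=4\Lambda3^k$ and $\sigma=2K^2=O(m^{\delta/3}\log^2m)$. It represents $Y_jY_j^T+E_j$, where $0\preceq E_j\preceq\Pi$ and $\operatorname{tr}E_j\le8\Theta/L_j$, by vectors with $O(\sigma L_j\log m)$ nonzeros.

Let $M=d\sum_j(Y_jY_j^T+E_j)$. Since $\|\Pi x\|^2\le d\sum_j\|Y_j^Tx\|^2$, and by (11),
$$\Pi\preceq M\preceq O(\delta^{-4})\Pi.$$
Since $L_j/L_{j-1}\le m^{\delta/3}$, the cost of $M$ is at most
$$d\sum_j\big(\|Y_j\|_F^2+\operatorname{tr}E_j\big)\,O(\sigma L_j\log m)=O\big(\delta^{-2}\Theta m^{2\delta/3}\log^7m\big).$$
Now apply Lemma 2.3, and take the vectors $\hat A^{1/2}\hat v$ as the columns of $\tilde B$. The eigenvalue bound and the factor follow as in Theorem 4.2. □

## 5. Examples

We first give applications, and then three examples which limit possible improvements. All of them are analytical.

**Example 5.1.** Apart from the statement about $R$, Theorems 4.2 and 4.4 use only $\mathcal R(B)$. Suppose that the unknowns belong to the edges of a mesh of a simply connected domain, and that the constraints prescribe the circulation around each face. Then $\mathcal R(B)$ is the cycle space of the edge graph, which is the range of a totally unimodular matrix. Both theorems apply to these discrete curl constraints in any dimension, without a hierarchy of meshes.

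For every totally unimodular $B$, the null space of $B^T$ is also the range of a totally unimodular matrix. If it is nonzero, it therefore has a $\{0,\pm1\}$ spanning set with $O(m\log^3m)$ nonzeros. After the columns are normalized, the nonzero singular values of this set differ by a factor $O(\log m)$.

**Example 5.2.** The order in Theorem 3.3 is sharp. Start with one directed edge, and $k$ times replace every edge by two parallel directed paths of length two. This gives the diamond graph, with $m=4^k$.

Each sub-diamond with $4^j$ edges, $1\le j\le k$, carries a circulation equal to $1$ on one branch and $-1$ on the other. These $(4^k-1)/3$ vectors form an orthogonal basis of the cycle space. If the smallest sub-diamond containing $e\ne f$ has $4^j$ edges, then
$$|\Pi_{ef}|\ge4^{-j}-\sum_{i>j}4^{-i}=\tfrac23\,4^{-j}.$$
For each $e$ there are $\frac34\,4^j$ such edges $f$. So every row sum of $|\Pi|$ is at least $k/2$, and $\||\Pi|\|\ge\frac14\log_2m$.

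**Example 5.3.** For coefficients $0,\pm1$, the factor $\Theta$ is necessary up to logarithms. Consider the cycle space
$$\{(x_1,\dots,x_d,t,\dots,t)\in\mathbb R^{2d}:x_1+\dots+x_d=t\}$$
of $d$ parallel edges closed by a path of length $d$. Let $A^{-1}=\hat A^{-1}$ have diagonal entries $d$ on the first $d$ coordinates and $1/d$ on the others. Take the direct sum of $k$ copies, so that $m=2kd$ and $\Theta=k(d^2+1)$.

Let $\tilde B$ be any $\{0,\pm1\}$-matrix with this range, and let a positive definite diagonal $Q$ give $\mu_{\max}/\mu_{\min}=\beta$. Let $z_i$ be the columns of $A^{-1/2}\tilde B$. After scaling $Q$,
$$\Pi\preceq\sum_i\lambda_iz_iz_i^T\preceq\beta\Pi,\qquad\lambda_i=1/Q_{ii}.\tag{12}$$

Fix one copy, and let $f=A^{-1/2}(1/d,\dots,1/d,1,\dots,1)^T$ on it. Then $\|f\|^2=2$ and $z_i^Tf=2t_i$, where $t_i$ is the value of column $i$ of $\tilde B$ on the path. If $t_i\ne0$, then $\|z_i\|^2\ge d$, so $\lambda_i\le\beta/d$. By the lower bound in (12), at least $d/(2\beta)$ columns use the whole path. Summing over the copies gives
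$$\operatorname{nnz}(\tilde B)\ge kd^2/(2\beta)\ge\Theta/(4\beta).$$

**Example 5.4.** Sparsity and small integer entries cannot replace total unimodularity, even for $A=I$. By the theorem of Berinde et al. [3] on expander matrices, there is $\alpha>0$ with the following property. For every large power of two $n$, some $G\in\{0,1\}^{(n/2)\times n}$ with $O(n)$ nonzeros satisfies $\|Gy\|_1\ge\|y\|_1$ whenever $\operatorname{nnz}(y)\le\alpha n$.

Let $k=2\log_2n$ and define
$$B(y_0,\dots,y_k)=(Gy_0,\ y_0-2y_1,\ \dots,\ y_{k-1}-2y_k,\ y_k).$$
This matrix has $m=(k+3/2)n$ rows and $O(m)$ nonzeros. For $z=(z_*,z_0,\dots,z_k)\in\mathcal R(B)$ we have $y_0=Fz:=\sum_{j=0}^k2^jz_j$. If $\operatorname{nnz}(z)\le\alpha n$, then $\operatorname{nnz}(y_0)\le\alpha n$, and therefore
$$\|Fz\|\le\|Gy_0\|_1\le\sqrt n\,\|z\|.$$
On the other hand, $(0,\dots,0,2^{-k}v)\in\mathcal R(B)$ whenever $Gv=0$. So $F\Pi F^T$ has at least $n/2$ eigenvalues not smaller than $n^4$, where $\Pi=\Pi_{\mathcal R(B)}$.

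Suppose that a real $\tilde B$ with this range and a positive definite diagonal $Q$ satisfy (12) with $\beta\le m$. Call the sum in (12) $M$. The columns with at most $\alpha n$ nonzeros contribute at most $n\operatorname{tr}M\le nm^2<n^4$ to the trace of $FMF^T$. Since $FMF^T\succeq F\Pi F^T$, Weyl's inequality shows that there are at least $n/2$ other columns. Hence
$$\operatorname{nnz}(\tilde B)\ge\alpha n^2/2\ge c\,m^2/\log^2m.$$

## 6. Conclusions

Every totally unimodular system of constraints has a well conditioned redundant description of nearly linear size. With it, the OPR method needs only a scaled diagonal preconditioner. If the condition number of $A$ is bounded, signed sums of the constraints give the factor $1-c/\log m$, and real combinations with $O_\delta(m^{1+\delta})$ nonzeros give a factor bounded away from 1. For general sparse constraints, a nearly quadratic number of nonzeros can be necessary.

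The bounds depend on how well $A$ is approximated by a diagonal matrix, so they do not give mesh-independent factors for the Stokes problems tested in [18]. We have no nearly linear time construction of $\tilde B$, and we do not know whether a sparse basis could always do as well as a redundant set. It also remains open whether, with real coefficients, $\Theta$ can be replaced by $m$ for every totally unimodular $B$ and every diagonal $\hat A$.
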